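\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oU}{\overline{U}}

\title{\LARGE \bf Worst-Case Risk Overshoot in Model Predictive Control\\
of Stochastic Spreading Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the risk can grow when the sparse model
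predictive controller of Wang, Zafar and Manchester is fed the observed
state of a stochastic spreading process. Suppose that $K$ steps of budget
suffice to stop the expected cost of infection from growing. An open-loop
allocation then limits the growth to a factor independent of the network
size. In contrast, for every discount factor below one and every horizon,
we construct directed networks with heterogeneous costs on which feedback
multiplies the risk by a power of the network size. The exponent grows
linearly with $K$. On the same networks, the same controller has only
polylogarithmic overshoot if it ignores the observations and uses the
mean-field state. Both statements allow a sufficiently small
regularization term. Without regularization, we also prove a polynomial
upper bound. The bounds match when the rates per step are small relative to
the discounting: with $m$ adjustable rates, the worst-case overshoot is
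$m^{\lfloor G\rfloor+o(1)}$. Here $G$, assumed not to be an integer, is the
unrounded time $K$ measured in shortest mean infectious periods.
\end{abstract}

\section{Introduction}

Epidemics and wildfires spread at random, but interventions against them
are usually designed on deterministic mean-field models
\cite{nowzari2016}. For the Susceptible-Infected-Susceptible (SIS) process,
the usual justification is that the linearized model bounds the expected
state from above \cite{vanmieghem2009,preciado2014}. This covers
allocations fixed in advance. A feedback controller, however, may make very
different decisions when it sees the actual outbreak and when it sees an
average one.

Somers and Manchester introduced a logarithmic resource model that promotes
sparse allocations \cite{somers2021}, and extended it to several stages
\cite{somers2022}. Wang, Zafar and Manchester \cite{wang2022} used it for
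model predictive control (MPC). Their analysis rests on the number $K$ of
steps needed to pay for the cheapest allocation that stops the cost of
infection from growing. They state that the risk bound of the mean-field
closed loop decreases from step $K$ on \cite[Thm.~9]{wang2022}, and find
$K$ conservative in their simulations. It is natural to ask how much of
such a guarantee can hold for the stochastic process that the model
approximates.

Existing MPC schemes for stochastic epidemics obtain their guarantees by
imposing expected decay as a constraint \cite{watkins2017,watkins2020}. A
recent deterministic scheme similarly imposes a spectral constraint
\cite{talaei2026}. These methods need an action that enforces decay at
once, which a budget delivered over $K$ steps need not provide. The lower
bounds of \cite{drakopoulos2017} concern networks on which every policy is
slow, whereas a simple policy succeeds on ours. It is also well known that
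certainty-equivalent feedback can be worse than open-loop control
\cite{thau1966}, and that discounted optimal control need not be
stabilizing \cite{postoyan2017}. To our knowledge, the size of these
effects for budgeted allocation on networks has not been determined.

In this paper, we show that $K$ governs the \emph{exponent} of the growth
of risk in the stochastic closed loop. Our lower bound holds for every
horizon. It uses directed networks with heterogeneous costs, on which the
controller keeps treating newly infected nodes and neglects their sources.
A mean-field simulation of these networks does not reveal the polynomial
growth. Our upper bound, for the unregularized controller, comes from
showing that net growth is possible only at a bounded number of scales of
cost. The two exponents agree for fast sampling at a fixed discount factor,
apart from integer boundary cases.

Section~\ref{sec:problem} describes the model and the controller.
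Section~\ref{sec:results} states the results, which are proved in
Section~\ref{sec:proof}. Section~\ref{sec:example} works out a wildfire
example.

\textbf{Notation.} Inequalities, minima and positive parts $(\cdot)_+$ of
vectors and matrices are taken entrywise. We write $\one$ for the all-ones
column vector and $\rho(\cdot)$ for the spectral radius. Logarithms are
natural.

\section{Problem Formulation}\label{sec:problem}

\subsection{Spreading Process over Networks}

Consider a directed graph with $n$ nodes and a sampling interval $h>0$.
Node $j$ infects its neighbor $i$ at rate $\beta_{ij}(k)$, and node $i$
recovers at rate $\delta_i(k)$. Put $A_{ij}=h\beta_{ij}$ for $i\neq j$ and
$A_{ii}=1-h\delta_i$. The mean-field model of \cite{wang2022} is
\begin{equation}\label{eq:mf}
\begin{split}
x_i(k+1)={}&A_{ii}(k)x_i(k)\\
&+(1-x_i(k))\sum_{j\neq i}A_{ij}(k)x_j(k).
\end{split}
\end{equation}
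The corresponding stochastic process has state $X(k)\in\{0,1\}^n$. Given
the past, the $X_i(k+1)$ are independent Bernoulli variables whose means
are the right side of \eqref{eq:mf} evaluated at $X(k)$. We assume
$h\sum_j\beta_{ij}<1$, so that these means are probabilities. Our examples
also satisfy the condition $h\sum_i\beta_{ij}<1$ imposed in
\cite{wang2022}. If $\mathcal{F}_k$ denotes the history of states and
decisions up to and including step $k$, then
\begin{equation}\label{eq:dom}
\E[X(k+1)\mid\mathcal{F}_k]\leq A(k)X(k).
\end{equation}

\subsection{Intervention and Resource Model}

An \emph{arc} $e=(i,j)$ is an edge from $j$ to $i$, or a loop if $i=j$.
Each arc has a price $W_e>0$ and a cumulative allocation
$U_e\in[0,\oU_e]$. The allocation determines $A$ through
\[
a_e=\bar a_e\exp(-U_e),\quad
A_{ij}=\begin{cases}a_{ij},& i\neq j,\\
1-h\overline{\Delta}_i+a_{ii},& i=j.\end{cases}
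\]
Here $\bar a_{ij}=h\overline{\beta}_{ij}$ and
$\bar a_{ii}=h(\overline{\Delta}_i-\underline{\delta}_i)$, where
$\overline{\beta}_{ij}$ and $\underline{\delta}_i$ are the unmodified
rates. The largest attainable recovery rate $\overline{\delta}_i$ satisfies
$\overline{\delta}_i<\overline{\Delta}_i\leq 1/h$. We write $\oA$ for the
matrix at $U=0$, and $m\geq 1$ for the number of adjustable rates, i.e.,
arcs with $\oU_e>0$.

Allocations are permanent, and each step has a budget $\oG>0$. Thus
$U(-1)=0$ and
\begin{equation}\label{eq:feas}
\begin{gathered}
U(k-1)\leq U(k)\leq\oU,\\
\sum_e W_e\bigl(U_e(k)-U_e(k-1)\bigr)\leq\oG.
\end{gathered}
\end{equation}

\subsection{Risk Model and Controller}

Let $C=[c_1,\ldots,c_n]>0$ be the node costs, $\alpha\in(0,1)$ the discount
factor and $L\geq 1$ the horizon. A \emph{plan} at step $k$ is a sequence
$U(\ell|k)$, $\ell\geq 0$, that continues $U(k-1)$ subject to
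\eqref{eq:feas} and is constant for $\ell\geq L-1$. Given an input $x$, the
controller chooses any plan that minimizes
\begin{equation}\label{eq:ocp}
\begin{gathered}
\sum_{\ell\geq 0}\alpha^\ell C\hat x(\ell)=p(0|k)(x+\epsilon\one),\\
\hat x(0)=x+\epsilon\one,\quad \hat x(\ell+1)=A(\ell|k)\hat x(\ell),
\end{gathered}
\end{equation}
and applies $U(k)=U(0|k)$. The priority vectors satisfy
$p(\ell|k)=C+\alpha p(\ell+1|k)A(\ell|k)$ and are constant for
$\ell\geq L-1$. By \cite[Prop.~2]{wang2022}, this is the controller
\cite[Eq.~(12)]{wang2022}, in which $\epsilon>0$ is a small regularization
constant. We also allow $\epsilon=0$. The risk bound is
$\bar R(x)=p(0|k)x$.

In the \emph{stochastic closed loop} the input is $X(k)$. In the
\emph{mean-field closed loop} it is the solution $x(k)$ of \eqref{eq:mf}.

\subsection{Problem Statement}

We keep the two assumptions of \cite{wang2022}.

\begin{assumption}\label{asmp}
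We have $\alpha\rho(\oA)<1$, and the set $\mathcal{A}$ of attainable
matrices with $CA<C$ is nonempty.
\end{assumption}

Let $\Gamma_M$ be the infimum of $\sum_eW_eU_e$ over the allocations whose
matrix lies in $\mathcal{A}$, and let $K=\lceil\Gamma_M/\oG\rceil$. By
compactness there is an allocation $U^\circ$, with matrix $A^\circ$, such
that
\begin{equation}\label{eq:Ucirc}
CA^\circ\leq C,\qquad \sum_eW_eU^\circ_e=\Gamma_M.
\end{equation}

For $\zeta\in(0,1)$, $\theta>1$ and $G>0$, let
$\mathcal{N}(\alpha,\zeta,\theta,G)$ be the class of instances that satisfy
Assumption~\ref{asmp} and
\begin{equation}\label{eq:class}
\begin{gathered}
h\overline{\delta}_i\leq\zeta\ \text{ for all } i,\qquad
\zeta\,\Gamma_M/\oG\leq G,\\
\bar p:=C(I-\alpha\oA)^{-1}\leq\frac{\theta}{1-\alpha}\,C.
\end{gathered}
\end{equation}
Every instance satisfying Assumption~\ref{asmp} belongs to such a class. An
infection lasts at least $1/\zeta$ steps on average, so $G$ measures the
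time $\Gamma_M/\oG$ in infectious periods. The last condition bounds the
cost-to-go by a multiple of the stage cost, as is common in MPC
\cite{grune2008}. Throughout, we put
\[
q=1-\zeta,\qquad \chi=\frac{1-\alpha q}{1-\alpha}.
\]

Since $qI\leq A(\ell|k)\leq\oA$, every plan satisfies
\begin{equation}\label{eq:pbounds}
\frac{C}{1-\alpha q}\leq p(\ell|k)\leq\frac{\theta\,C}{1-\alpha}.
\end{equation}
Hence $\bar R(X)$ and $CX$ agree up to a constant factor. Our problem is to
find the worst case, over $\mathcal{N}(\alpha,\zeta,\theta,G)$ and
$X(0)\neq 0$, of the \emph{overshoot}
\[
\Psi=\sup_{k\geq 0}\frac{\E[CX(k)]}{CX(0)}.
\]

\section{Bounds on the Overshoot}\label{sec:results}

\subsection{Open-Loop Allocation and Optimal Plans}

Paying for $U^\circ$ without looking at the state gives a bound that does
not depend on the size of the network.

\begin{proposition}\label{prop:open}
For every instance in $\mathcal{N}(\alpha,\zeta,\theta,G)$, some open-loop
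allocation has $\Psi\leq\theta\alpha^{-K}/(1-\alpha)$ and makes
$\E[CX(k)]$ nonincreasing for $k\geq K$.
\end{proposition}

The next proposition contains all that we use about optimality in
\eqref{eq:ocp}. Fix a step $k$, an input $x\geq 0$ and an optimal plan. For
$e=(i,j)$ and a vector $y\geq 0$, define
\begin{equation}\label{eq:phi}
\begin{split}
\phi_e(y)&=c_i\,a_e(k)\,y_j/W_e,\\
\psi_e(\ell)&=\alpha^\ell p_i(\ell+1|k)\,a_e(\ell|k)\,\hat x_j(\ell)/W_e.
\end{split}
\end{equation}
Thus $\phi_e$ is the flow of cost along $e$ per unit price. An arc $f$ is
\emph{served} if $U_f(k)>U_f(k-1)$. An arc $e$ is \emph{open until}
$t\in\{1,2,\ldots,\infty\}$ if either $t<\infty$ and
$U_e(t|k)>U_e(t-1|k)$, or $t=\infty$ and $U_e(L-1|k)<\oU_e$. Finally, let
$\sigma_t=\sum_{0\leq\ell<t}(\alpha q)^\ell$, and note that
\begin{equation}\label{eq:sigma}
\sigma_t\geq 1,\qquad
\sum_{\ell<t}\alpha^\ell\leq\frac{1-(\alpha q)^t}{1-\alpha}=\chi\sigma_t.
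\end{equation}

\begin{proposition}\label{prop:exchange}
Consider an instance in $\mathcal{N}(\alpha,\zeta,\theta,G)$.

(a) If $e$ is open until $t$ and $f$ is served, then
$\sum_{\ell<t}\psi_e(\ell)\leq\sum_{\ell<t}\psi_f(\ell)$.

(b) If $U_e(k)<\oU_e$, then there is $t\in\{1,2,\ldots,\infty\}$ such that
every served arc $f$ satisfies
\begin{equation}\label{eq:compare}
\phi_e(x)\leq\frac{\theta\chi}{\sigma_t}
\sum_{\ell<t}\alpha^\ell\phi_f(\hat x(\ell)).
\end{equation}
If also $\phi_e(x)>0$, the whole budget is spent at step $k$.
\end{proposition}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $\alpha,\zeta\in(0,1)$, $\theta>1$, $G>0$ and an integer $d$ with
$1\leq d<qG/\chi^2$. There is a sequence of instances in
$\mathcal{N}(\alpha,\zeta,\theta,G)$, with $n\to\infty$ nodes, $O(n)$
edges, $m=n-1$ and one initially infected node, for which the following
hold uniformly over $L\geq 1$ and $0\leq\epsilon\leq n^{-d-1}$.

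(i) In the stochastic closed loop, with probability $1-o(1)$,
\[
CX(n)\geq\bigl(n/\log^{19}n\bigr)^{d}\,CX(0).
\]
In particular, $\Psi\geq m^{d-o(1)}$.

(ii) In the mean-field closed loop with $x(0)=X(0)$, we have
$\sup_kCx(k)=O(\log^{12d}n)\,Cx(0)$. If the allocations of this loop are
applied to the stochastic process, then $\Psi=O(\log^{12d}n)$.
\end{theorem}

The mechanism is as follows. A few persistent sources infect random leaves.
Each infected leaf looks more urgent than a source, and the new leaves
absorb the entire budget at every step. Meanwhile the sources infect a more
valuable copy of the same structure, and this happens $d$ times. In the
mean-field model each leaf carries only a small infection probability, so
the sources are treated early.

\begin{remark}\label{rem:gap}
In Theorem~\ref{thm:lower} we have $K\leq\lceil G/\zeta\rceil$. Also
$\E[CX(k)]\leq\alpha^{-k}\bar pX(0)$ under any policy. Hence there is no
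time, depending only on $(\alpha,\zeta,\theta,K)$, after which the expected
risk bound of the stochastic closed loop is always nonincreasing.

We do not use \cite[Thm.~9]{wang2022}. Its proof infers
$A(k)\in\mathcal{A}$ from the fact that more than $\Gamma_M$ has been
spent, without reference to how the state evolves. This inference is not
valid, because the resources may have gone to other arcs.
Section~\ref{sec:example} gives an explicit instance.
\end{remark}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\epsilon=0$. For every instance in
$\mathcal{N}(\alpha,\zeta,\theta,G)$, every $L\geq 1$ and every bounded
stopping time $\tau$, the stochastic closed loop satisfies
\[
\E[CX(\tau)]\leq O\bigl(m^{\lfloor\theta\chi^2G\rfloor}\bigr)\,CX(0).
\]
The implied constant depends only on $\alpha,\zeta,\theta$ and $G$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and a noninteger $G>0$, and let $\epsilon=0$. If
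$\zeta$ and $\theta-1$ are sufficiently small, then for every $L$ the
worst-case overshoot of the stochastic closed loop, over the instances in
$\mathcal{N}(\alpha,\zeta,\theta,G)$ with at most $m$ adjustable rates, is
$m^{\lfloor G\rfloor+o(1)}$ as $m\to\infty$.
\end{corollary}

\begin{remark}
Suppose that $\overline{\delta}_j\leq u$ and
$\sum_ic_i\overline{\beta}_{ij}\leq uc_j$ for all $j$. For small $h$ one
can take $\zeta=hu$ and $\theta=(1-\alpha)/(1-\alpha(1+hu))$. So
Corollary~\ref{cor} describes fast sampling at a fixed discount factor. In
this regime the worst-case overshoot is bounded for $G<1$, and each further
infectious period needed to pay for $U^\circ$ costs a factor
$m^{1+o(1)}$. For other fixed $\alpha,\zeta,\theta$, both exponents grow
linearly in $G$, but we do not determine the exact slope.
\end{remark}

\begin{remark}
The networks of Theorem~\ref{thm:lower} have large degrees and unequal
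costs and prices, and both $\oG$ and $\Gamma_M$ are $O(\log^2n)$. Unequal
costs are necessary for $d\geq 2$, since
$\Psi\leq n\max_ic_i/\min_ic_i$. We make no claim about lattices, or about
the worst case of the mean-field closed loop.
\end{remark}

\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:open}}

Move from $0$ to $U^\circ$ in $K$ equal steps and then stop. By
\eqref{eq:dom} and \eqref{eq:Ucirc}, $\E[CX(k)]$ is nonincreasing for
$k\geq K$. For $k\leq K$ it is at most
$C\oA^kX(0)\leq\alpha^{-k}\bar pX(0)$, and \eqref{eq:class} gives the
bound.

\subsection{Proof of Proposition~\ref{prop:exchange}}

The derivative of the series in \eqref{eq:ocp} with respect to the single
entry $U_e(\ell|k)$ is $-\alpha W_e\psi_e(\ell)$.

For (a), we may assume $e\neq f$. For every $\ell<t$, add $u/W_e$ to
$U_e(\ell|k)$ and subtract $u/W_f$ from $U_f(\ell|k)$. This moves $u$ units
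of resource from $f$ to $e$ at stage $0$. If $t<\infty$, it moves them back
at stage $t$. Since $f$ is served and $e$ is open until $t$, the result is
a plan for all small $u>0$. The derivative of the objective at $u=0$ must
be nonnegative, which is (a).

For (b), let $t\geq 1$ be the first later stage at which the plan increases
$U_e$, or $t=\infty$ if there is none. Then $e$ is open until $t$, and
$a_e(\ell|k)=a_e(k)$ for $\ell<t$. We also have
$\hat x(\ell)\geq q^\ell x$ and $a_f(\ell|k)\leq a_f(k)$. By
\eqref{eq:pbounds},
\begin{align}
\psi_e(\ell)&\geq\frac{(\alpha q)^\ell}{1-\alpha q}\,\phi_e(x)
&&(\ell<t),\nonumber\\
\psi_f(\ell)&\leq\frac{\theta\alpha^\ell}{1-\alpha}\,\phi_f(\hat x(\ell))
&&(\ell\geq 0).\label{eq:psiup}
\end{align}
Now (a) gives \eqref{eq:compare}. If the budget at stage $0$ were not
exhausted, we could make the addition to $U_e$ without any subtraction.
This lowers the objective when $\phi_e(x)>0$.

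\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction}
Choose $s\in(d/G,\,q/\chi^2)$. Then choose $b\in(0,\zeta/2)$ so small that
$\alpha(1+2b)<1$ and that $\theta_0=(1-\alpha)/(1-\alpha(1+2b))$ satisfies
\begin{equation}\label{eq:consts}
\theta_0\leq\theta,\qquad\theta_0\chi^2s<q,\qquad d\leq(1-b)^2sG.
\end{equation}
Let $N$ be a large integer, and put
\[
J=\lceil\log^2N\rceil,\quad\Lambda=N/J^8,\quad\oG=(1-b)\zeta bsJ\leq J.
\]
All asymptotics refer to $N\to\infty$ with the constants above fixed.

The network has blocks $g=0,\ldots,d-1$. Block $g$ consists of a gate
$z_g$, of $J$ sources, and of $N$ leaves for each source:
\begin{center}
\begin{tabular}{lccc}
\hline
node & $c_i$ & $W_{ii}$ & $h\underline{\delta}_i$\\
\hline
gate & $J^6\Lambda^g$ & $J^6$ & $J^{-6}$\\
source & $s\Lambda^g$ & $1$ & $N^{-2}$\\
leaf & $\Lambda^g$ & $1$ & $N^{-2}$\\
\hline
\end{tabular}
\end{center}
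These nodes have $h\overline{\delta}_i=\zeta$. Block $d$ is a single node
$z_d$, with cost $J^6\Lambda^d$, price $J^6$ and a fixed recovery
probability $N^{-2}$. We take $h\overline{\Delta}_i=1$ everywhere, so that
$a_{ii}=A_{ii}$. The spreading rates are fixed, and $h\beta_{ij}$ equals
\begin{itemize}
\item $b/J$ from $z_g$ to each source of block $g$;
\item $bs/N$ from a source to each of its leaves;
\item $sJ/N$ from each source of block $g$ to $z_{g+1}$.
\end{itemize}
Thus $n=d(1+J+JN)+1$ and $m=n-1$. For large $N$, the off-diagonal row sums
of $\oA$ are at most $1/J$, and its off-diagonal column sums are below one.
We call a node served if its loop is served. Every adjustable loop has
$\oU_{ii}=\log((1-h\underline{\delta}_i)/q)$, which lies in
$[\zeta,\log(1/q)]$ for large $N$.

The relative outflow of cost $\sum_{i\neq j}c_i\oA_{ij}/c_j$ is $bsJ^{-6}$
at a gate, $b+1/J$ at a source, and zero at the leaves and $z_d$. Hence
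$C\oA\leq(1+2b)C$, so $\alpha\rho(\oA)<1$ and
$\bar p\leq\theta_0C/(1-\alpha)$. Only the sources violate $CA<C$.
Allocating $b/(1-b)<\zeta$ to each of them corrects this for large $N$,
because $\exp(-b/(1-b))<1-b$. Therefore
\[
\frac{\zeta\Gamma_M}{\oG}\leq\frac{\zeta dJb}{(1-b)\oG}
=\frac{d}{(1-b)^2s}\leq G.
\]
The instance lies in $\mathcal{N}(\alpha,\zeta,\theta_0,G)$, which is
contained in $\mathcal{N}(\alpha,\zeta,\theta,G)$. In particular,
\eqref{eq:compare} holds with $\theta_0$.

\paragraph{Infected leaves shield the sources}
Call $W_{ii}(\oU_{ii}-U_{ii}(k-1))$ the \emph{capacity} of node $i$ at step
$k$.

\emph{Claim.} Let $g<d$. Suppose that, at step $k$ of the stochastic closed
loop, no node of a later block is infected. Suppose also that the infected
nodes among the gate and leaves of block $g$ have total capacity greater
than $\oG$. Then no source of block $g$ and no susceptible node is served.

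One of those infected nodes is still unsaturated after the step, and its
loop $e$ has $\phi_e(X(k))\geq q\Lambda^g$. Put
$y_i(\ell)=c_i\hat x_i(\ell)/(W_{ii}\Lambda^g)$. In these coordinates the
off-diagonal row sums of $\oA$ are $bs/J$ at a source, $b/N$ at a leaf, and
at most $J^{-6}$ at $z_0,\ldots,z_d$. All are at most $1/J$, and the
diagonal entries are at most one. Since
$y_i(0)\leq 1+\epsilon\Lambda^d\leq 2$ for all $i$, we obtain
\[
y_i(\ell)\leq y_i(0)+2\bigl((1+1/J)^\ell-1\bigr).
\]
If $i$ is a source of block $g$ or is susceptible, then
$y_i(0)\leq s+\epsilon\Lambda^d=s+o(1)$. If such a node were served,
\eqref{eq:compare} and \eqref{eq:sigma} would give
\[
q\leq\theta_0\chi^2(s+o(1))
+2\theta_0\chi\sum_{\ell\geq 0}\alpha^\ell\bigl((1+1/J)^\ell-1\bigr).
\]
The right side is $\theta_0\chi^2s+o(1)$. This contradicts
\eqref{eq:consts} for large $N$ and proves the claim.

\paragraph{Part (i)}
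Let $k_g$ be the first time at which $z_g$ is infected, starting with only
$z_0$ infected. Put $T=\lfloor N/J\rfloor$. Fix $g<d$, and condition on a
history up to time $k_g$ in which no node of blocks $g,\ldots,d$ was served
before step $k_g$. We show that, with probability $1-o(1)$, the same
property holds for $g+1$ and $k_{g+1}\leq k_g+T$.

Shift time so that $k_g=0$. At this time $z_g$ is the only node of blocks
$g,\ldots,d$ that has ever been infected. A leaf of block $g$ is
\emph{new} at time $k$ if $k$ is the first time at which it is infected. A
\emph{failure} at a time $1\leq k\leq\min(T,k_{g+1})$ is any of the
following events in block $g$:
\begin{enumerate}
\item $k\leq J^2$ and the gate recovers;
\item a source recovers;
\item $k=J^2$ and some source has never been infected;
\item there are more than $J$ new leaves;
\item $k>J^2$ and there are at most $(1-b)bsJ$ new leaves.
\end{enumerate}

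By induction on $k$, the claim applies at each step $k<\min(T,k_{g+1})$
that precedes the first failure. Indeed, for $k\leq J^2$ the gate is
infected and has capacity at least $\zeta J^6-J^3>\oG$. For $k>J^2$ the new
leaves were susceptible at all earlier steps, so they have never been
served. Their total capacity exceeds $(1-b)bsJ\zeta=\oG$. Thus neither the
sources of block $g$ nor the later blocks are served at these steps.

We now bound the probability that the first failure is of each type. In the
first $J^2$ steps the allocation of the gate is at most $J^{-3}$, so type~1
has probability at most $J^2(J^{-6}+J^{-3})$. Type~2 has probability at
most $TJN^{-2}$, and type~3 at most $J(1-b/J)^{J^2}$. Given the past, the
number of new leaves is binomial with mean at most $bsJ\leq J/2$. If
$k>J^2$ and there has been no failure, all sources are infected, and the
mean is at least
\[
(JN-JT)\,bs/N\geq(1-1/J)\,bsJ.
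\]
By the Chernoff bounds, types~4 and~5 have total probability at most
$T\exp(-\Omega(J))$. Finally, the probability that there is no failure and
$k_{g+1}>T$ is at most $(1-sJ^2/N)^{T-J^2}$. All these bounds are $o(1)$.

Applying this to $g=0,\ldots,d-1$ gives $k_d\leq dT\leq n$ with probability
$1-o(1)$. The node $z_d$ recovers by time $n$ with probability at most
$nN^{-2}=o(1)$. Its cost is $\Lambda^dCX(0)$, and
$\Lambda\geq n/\log^{19}n$ for large $N$. This proves (i).

\paragraph{Part (ii)}
Let $H=J^6$. We first show that $U_{jj}(H)\geq 1/H$ for every source $j$ in
the mean-field closed loop. Suppose that this fails for a source $j$ of
block $g$.

A node at distance $r$ from $z_0$ has state zero before time $r$. Following
one path from $z_0$ to $j$ in \eqref{eq:mf} therefore gives
\[
c_jx_j(2g+1)\geq J^6(bsJ^{-7})^{g+1}J^{-g}\geq J^{-8d}.
\]
For $k\leq H$ we have $x_j(k+1)\geq(1-N^{-2})\exp(-1/H)x_j(k)$. So the loop
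$e$ of $j$ is unsaturated and
\begin{equation}\label{eq:srcvis}
\phi_e(x(k))\geq qJ^{-8d}/3,\qquad 2d\leq k\leq H.
\end{equation}

On the other hand, $\oA\leq I+S$, where the off-diagonal part $S$ of $\oA$
satisfies $CS\leq C$ and $S^{2d+1}=0$. Hence $C\oA^r\leq(1+r)^{2d}C$. A
leaf $i$ receives the fraction $b/N$ of the cost of its source at each
step. Thus, for $w\geq 0$,
\[
c_i(\oA^rw)_i\leq c_iw_i+(1+r)^{2d+1}Cw/N.
\]
At step $k$ we have
$\hat x(\ell)\leq\oA^{k+\ell}X(0)+\epsilon\oA^\ell\one$. Moreover
$CX(0)=J^6$, $\epsilon C\one\leq 1$ and $\epsilon c_i\leq 1/N$. For
$k\leq H$ it follows that
\[
c_i\hat x_i(\ell)\leq(J^6+2)(1+H+\ell)^{2d+1}/N.
\]
So the right side of \eqref{eq:compare} is at most $J^{O(1)}/N$ for every
leaf. By \eqref{eq:srcvis} and Proposition~\ref{prop:exchange}(b), the
whole budget goes to gates and sources at steps $2d,\ldots,H$. This amounts
to $\Omega(J^7)$, whereas their total capacity is $O(J^6)$, a
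contradiction.

Now let $\tilde x(k+1)=A(k)\tilde x(k)$ and $\tilde x(0)=X(0)$, with the
matrices of the mean-field closed loop. These matrices are deterministic,
so $\tilde x(k)$ bounds both $x(k)$ and, by \eqref{eq:dom}, the mean of the
stochastic process under the same allocations. For a source $j$ and any
entry time $k_0$,
\[
\sum_{k\geq k_0}\ \prod_{r=k_0}^{k-1}A_{jj}(r)
\leq H+\frac{1}{1-\exp(-1/H)}\leq 3H.
\]
In the linear system, each unit of cost that enters a source thus sends at
most $(b+1/J)3H\leq 3H$ units to its successors over all time. Likewise,
each unit that enters a gate sends at most $bsJ^{-6}J^6\leq 1$ unit. The
total cost that ever enters a node, summed over the nodes, is therefore
$O(H^d)CX(0)$. As $A_{ii}(k)\leq 1$, we get
$C\tilde x(k)=O(H^d)CX(0)$ for all $k$. Since $H=O(\log^{12}n)$, this
proves (ii).

\subsection{Proof of Theorem~\ref{thm:upper}}

Implied constants in this proof depend only on $\alpha,\zeta,\theta,G$. Let
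$d=\lfloor\theta\chi^2G\rfloor$. Choose $\eta\in(0,1)$ so small that, with
\[
\Xi=\theta\chi\Bigl(\chi+\frac{\eta}{1-\alpha}\Bigr),\qquad
\kappa=\frac{\Xi\,G}{(1-\eta)^2},
\]
we have $\kappa<d+1$. Put $\omega=(1-\eta)/\zeta$ and
$\gamma=(1-\eta)\omega\oG/\Xi$. Then \eqref{eq:class} gives
\begin{equation}\label{eq:kappa}
\Gamma_M\leq\kappa\gamma.
\end{equation}

\paragraph{A potential function}
We use a linear potential, as is usual for positive systems
\cite{rantzer2015}. For $k\geq-1$, define
\begin{align*}
P(k)&=\min(A(k),A^\circ), & M(k)&=(I-\alpha P(k))^{-1},\\
Q(k)&=I-\omega(I-P(k)), & \pi(k)&=(1-\alpha)CQ(k)M(k).
\end{align*}
We drop the argument $k$, and mark values at $k-1$ by a superscript minus.
The matrices $P,Q,M$ commute and are nonincreasing in $k$. From $P\geq qI$
and $CP\leq C$ we get $Q\geq\eta I$, $CQ\leq C$, $M\geq I$ and
$CM\leq C/(1-\alpha)$. Consequently,
\begin{gather}
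(1-\alpha)\eta\,C\leq\pi\leq C,\label{eq:pi1}\\
\pi^--\pi\geq(1-\alpha)\omega\,C(P^--P)M,\label{eq:pi2}\\
\pi(I-P)\geq(1-\alpha)\eta\,C(A^\circ-P)M.\label{eq:pi3}
\end{gather}
For \eqref{eq:pi2}, use $CQ^-M^-\geq CQ^-M$. For \eqref{eq:pi3}, write
$\pi(I-P)=(1-\alpha)C(I-P)QM$ and use $C(I-P)\geq C(A^\circ-P)\geq 0$.

Let $E_f=W_f(U_f-U_f^\circ)_+$ be the \emph{excess} resource spent on $f$
so far, and let $w_f=E_f-E_f^-$. Since $\exp(u)-1\geq u$, every $y\geq 0$
satisfies
\begin{equation}\label{eq:excess}
\begin{split}
C(P^--P)y&\geq\textstyle\sum_fw_f\phi_f(y),\\
C(A^\circ-P)y&\geq\textstyle\sum_fE_f\phi_f(y).
\end{split}
\end{equation}
The potential is $\Phi(k)=\pi(k-1)X(k)$, and its drift is
$D_k=\E[\Phi(k+1)\mid\mathcal{F}_k]-\Phi(k)$. By \eqref{eq:dom},
\[
D_k\leq\pi(A-P)X-(\pi^--\pi)X-\pi(I-P)X.
\]
Put $\xi=MX$. From \eqref{eq:pi1}--\eqref{eq:excess} and
$\Phi(k)\geq(\pi^--\pi)X$, we obtain
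\begin{gather}
\begin{split}
D_k\leq{}&C(A-P)X\\
&-(1-\alpha)\textstyle\sum_f(\omega w_f+\eta E_f)\phi_f(\xi),
\end{split}\label{eq:drift}\\
\Phi(k)\geq(1-\alpha)\omega\textstyle\sum_fw_f\phi_f(\xi).
\label{eq:Philow}
\end{gather}

\paragraph{Splitting the prediction}
The controller responds to $\hat x$, whereas \eqref{eq:drift} involves
$\xi$. To compare them, define
\[
v=\sum_{\ell\geq 0}\alpha^{\ell+1}(A(\ell|k)-A^\circ)_+\,\hat x(\ell).
\]
We have $\hat x(0)=X$ and $A(\ell|k)\leq P+(A(\ell|k)-A^\circ)_+$.
Unrolling the recursion for $\hat x$ gives, for $1\leq t\leq\infty$,
\begin{equation}\label{eq:split}
\begin{split}
\sum_{\ell<t}\alpha^\ell\hat x(\ell)&\leq(I-(\alpha P)^t)\xi+Mv\\
&\leq(1-(\alpha q)^t)\xi+Mv,
\end{split}
\end{equation}
where the powers vanish if $t=\infty$. Call an arc $f$ with $w_f>0$
\emph{direct} if $\phi_f(Mv)\leq\eta\phi_f(\xi)$, and \emph{indirect}
otherwise. Both kinds are served. Denote the two sets by $\mathcal{D}_k$
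and $\mathcal{I}_k$.

\paragraph{Indirect spending is bounded}
We show that every sample path satisfies
\begin{equation}\label{eq:indirect}
\sum_{k\geq 0}\sum_{f\in\mathcal{I}_k}w_f
\leq\frac{2\theta\,\Gamma_M}{(1-\alpha)^2\eta}.
\end{equation}
Suppose that $\mathcal{I}_k$ is nonempty, and let $f^*$ attain
$\nu=\min_{f\in\mathcal{I}_k}\phi_f(Mv)>0$. Write $v_i=\sum_jv_{ij}$, where
$v_e$ is the contribution of the arc $e=(i,j)$ to $v_i$.

If $U_e(k)\geq U_e^\circ$, then $v_e=0$. Otherwise let $t\geq 1$ be the
first stage with $U_e(t|k)\geq U_e^\circ$, or $t=\infty$ if there is none.
Then $e$ is open until $t$. The entry $e$ of $(A(\ell|k)-A^\circ)_+$ is at
most $U_e^\circ a_e(\ell|k)$ for $\ell<t$, and is zero for $\ell\geq t$.
Hence $c_iv_e\leq\alpha W_eU_e^\circ\sum_{\ell<t}\psi_e(\ell)$. By
Proposition~\ref{prop:exchange}(a), \eqref{eq:psiup} and \eqref{eq:split},
\[
c_iv_e\leq\frac{\alpha\theta W_eU_e^\circ}{1-\alpha}\,\phi_{f^*}(\xi+Mv)
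\leq\frac{2\alpha\theta\nu}{(1-\alpha)\eta}\,W_eU_e^\circ.
\]
The resolvent identity gives
$M^--M=\alpha M^-(P^--P)M\geq\alpha(P^--P)M$. With \eqref{eq:excess}, this
yields $\alpha\nu\sum_{f\in\mathcal{I}_k}w_f\leq C(M^--M)v$. Therefore
\[
\sum_{f\in\mathcal{I}_k}w_f\leq\frac{2\theta}{(1-\alpha)\eta}
\sum_{e=(i,j)}W_eU_e^\circ\,\frac{[C(M^--M)]_i}{c_i}.
\]
This also holds when $\mathcal{I}_k$ is empty. The right side telescopes
over $k$, and $0\leq CM\leq C/(1-\alpha)$ gives \eqref{eq:indirect}.

\paragraph{The drift at a given scale}
Define the \emph{scale} of step $k$ by
\[
\lambda_k=\max\{\phi_e(X):U_e(k)<U_e^\circ\},
\]
with $\max\emptyset=0$. For each arc $e=(i,j)$, take the image of the
measure $W_e\,\mathrm{d}u$ on $[0,U_e^\circ]$ under the map
$u\mapsto c_i\bar a_e\exp(-u)/W_e$. Let $\mu$ be the sum of these images.
It is a deterministic measure on $(0,\infty)$ of total mass $\Gamma_M$. Put
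\[
F(\lambda)=\int_{(0,\lambda]}z\,\mathrm{d}\mu(z)\leq\Gamma_M\lambda.
\]
Because $X$ is binary, $C(A-P)X$ is the sum of
\[
\int_{U_e(k)}^{U_e^\circ}\frac{c_i\bar a_e\exp(-u)}{W_e}\,W_e\,\mathrm{d}u
\]
over the arcs $e=(i,j)$ with $X_j=1$ and $U_e(k)<U_e^\circ$. The fraction
in each integral is at most $\lambda_k$, so
\begin{equation}\label{eq:gain}
C(A-P)X\leq F(\lambda_k).
\end{equation}
In particular, $D_k\leq 0$ if $\lambda_k=0$.

Suppose that $\lambda_k>0$, and apply Proposition~\ref{prop:exchange}(b) to
an arc attaining it. The whole budget is spent. Also
$1-(\alpha q)^t+\eta\leq\sigma_t(1-\alpha q+\eta)$. So by
\eqref{eq:compare} and \eqref{eq:split}, each direct arc $f$ satisfies
\begin{equation}\label{eq:direct}
\lambda_k\leq\theta\chi(1-\alpha q+\eta)\phi_f(\xi)
=(1-\alpha)\,\Xi\,\phi_f(\xi).
\end{equation}
Call such a step \emph{regular} if
$\sum_{f\in\mathcal{D}_k}w_f\geq(1-\eta)\oG$, and \emph{exceptional}
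otherwise. At a regular step, \eqref{eq:drift}, \eqref{eq:Philow},
\eqref{eq:gain} and \eqref{eq:direct} give
\begin{gather}
D_k\leq F(\lambda_k)-\gamma\lambda_k
-\frac{\eta\lambda_k}{\Xi}\sum_{f\in\mathcal{D}_k}E_f,\label{eq:regular}\\
\Phi(k)\geq\gamma\lambda_k.\label{eq:level}
\end{gather}

An exceptional step spends more than $\eta\oG$ on non-excess allocation and
indirect excess together. Over all time the first totals at most
$\Gamma_M$, and the second is bounded by \eqref{eq:indirect}. Since
$\Gamma_M/\oG\leq G/\zeta$, every sample path has $O(1)$ exceptional steps.

\paragraph{Few bad steps and few bad scales}
Call a regular step \emph{bad} if $D_k>0$. At a bad step,
\eqref{eq:regular} implies $E_f\leq\Xi\Gamma_M/\eta$ for every direct arc.
So each arc receives at most $\Xi\Gamma_M/\eta$ of direct excess over all
bad steps. Each bad step spends at least $(1-\eta)\oG$ in this way. Hence
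every sample path has $O(m)$ bad steps.

By \eqref{eq:regular}, the scale of a bad step lies in the deterministic
set $\mathcal{B}=\{\lambda>0:F(\lambda)>\gamma\lambda\}$. Choose a constant
$r>1$ with $1/\kappa-1/r\geq 1/(d+1)$. We have
$F(\lambda)\leq\lambda\,\mu((\lambda/r,\lambda])+\lambda\Gamma_M/r$. By
\eqref{eq:kappa}, each $\lambda\in\mathcal{B}$ therefore satisfies
\[
\mu((\lambda/r,\lambda])>\gamma-\Gamma_M/r\geq\Gamma_M/(d+1).
\]
Points that differ pairwise by factors of at least $r$ give disjoint
intervals, so $\mathcal{B}$ contains at most $d$ such points. Take a
maximal family $\lambda^{(1)},\ldots,\lambda^{(d')}$ of them, with
$d'\leq d$. Every point of $\mathcal{B}$ is within a factor $r$ of some
$\lambda^{(l)}$. The \emph{class} of a bad step is the least such $l$ for
its scale.

\paragraph{One factor of $m$ for each scale}
At every step, \eqref{eq:pi1} gives
\[
\E[\Phi(k+1)\mid\mathcal{F}_k]\leq C\oA X\leq\bar pX/\alpha
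\leq b_0\Phi(k),
\]
where $b_0=\theta/(\alpha(1-\alpha)^2\eta)\geq 1$. Let $n_k$ be the number
of exceptional steps before step $k$, and put $Z(k)=b_0^{-n_k}\Phi(k)$.
Since $n_k=O(1)$, the quantities $Z(k)$, $\Phi(k)$ and $CX(k)$ agree up to
constant factors. The drift of $Z$ is at most $\Gamma_M\lambda_k$ at a bad
step, and is nonpositive at every other step. Hence every bounded stopping
time $\tau$ satisfies
\begin{equation}\label{eq:stop}
\E[Z(\tau)]\leq Z(0)+\E\sum_{k<\tau,\ k\text{ bad}}\Gamma_M\lambda_k.
\end{equation}

Let $S_l$ be $Z(0)$ plus the expected sum of $\Gamma_M\lambda_k$ over all
bad steps of class at most $l$, so that $S_0=Z(0)$. Let $\tau_l$ be the
first bad step of class at least $l$. All earlier bad steps have class
below $l$, so \eqref{eq:stop} gives
$\E[Z(\min(\tau_l,k))]\leq S_{l-1}$ for every $k$. We take the family to be
numbered in increasing order. On $\{\tau_l<\infty\}$ we then have
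$\lambda_{\tau_l}\geq\lambda^{(l)}/r$, and \eqref{eq:level} gives
$Z(\tau_l)=\Omega(\gamma\lambda^{(l)})$. Letting $k\to\infty$, we obtain
\[
\Prob(\tau_l<\infty)=O\bigl(S_{l-1}/(\gamma\lambda^{(l)})\bigr).
\]
Bad steps of class $l$ occur only if $\tau_l<\infty$. There are $O(m)$ of
them, each of scale at most $r\lambda^{(l)}$. By \eqref{eq:kappa},
\[
S_l-S_{l-1}\leq\Prob(\tau_l<\infty)\,O(m)\,\Gamma_M\lambda^{(l)}
=O(m)\,S_{l-1}.
\]
Thus $S_{d'}=O(m^d)Z(0)$. By \eqref{eq:stop}, $\E[Z(\tau)]\leq S_{d'}$,
which proves the theorem.

\subsection{Proof of Corollary~\ref{cor}}

As $\zeta\to 0$ and $\theta\to 1$, both $q/\chi^2$ and $\theta\chi^2$ tend
to one. Since $G$ is not an integer, eventually
\[
\lfloor G\rfloor<qG/\chi^2\leq\theta\chi^2G<\lfloor G\rfloor+1.
\]
Theorem~\ref{thm:upper} gives the upper bound. For $G<1$ the lower bound is
$\Psi\geq 1$. For $G>1$, use Theorem~\ref{thm:lower} with
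$d=\lfloor G\rfloor$. This covers all large $m$, because the ratio of the
network sizes for $N+1$ and $N$ tends to one.

\section{An Illustrative Example}\label{sec:example}

We give a one-block wildfire example in which all figures follow by hand
from \eqref{eq:compare}. There are $10^4$ smoldering cells (sources), each
of cost $0.2$. Each throws embers onto its own $10^3$ cells (leaves) of
cost $1$, with $h\beta=4\cdot10^{-6}$. Each also threatens a common city of
cost $10^5$, with $h\beta=4\cdot10^{-8}$. All nodes have
$h\underline{\delta}=10^{-12}$ and $h\overline{\Delta}=1$. Only the
recovery rates of the sources and leaves are adjustable, with unit prices
and $h\overline{\delta}=1/2$. We take $\alpha=1/2$, $\oG=5$, $\epsilon=0$
and any $L$. Initially all sources and eight leaves are burning.

The relative outflow of cost at a source is $0.04$. Hence
$\Gamma_M\approx10^4\log(1/0.96)\approx408.2$ and $K=82$. We can take
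$q=1/2$, $\chi=3/2$ and $\theta=25/24$.

Eight untreated burning leaves have total capacity above $5.5$, so one of
them remains unsaturated after the step and has $\phi_e(X)\geq 1/2$. For a
source, the right side of \eqref{eq:compare} is at most
$0.2\,\theta\chi^2=15/32$. For a susceptible leaf it is below $10^{-4}$,
because $\hat x_i(\ell)\leq4\cdot10^{-6}\ell$. Thus the controller treats
only burning leaves, as long as at least eight new ones ignite at each
step.

Consider the first $10^4$ steps. An untreated source goes out in this
period with probability at most $10^{-8}$. The total number of leaf
ignitions is dominated by a binomial variable of mean $4\cdot10^5$, so more
than $10^6$ leaves burn with probability below $\exp(-10^5)$. While all
sources burn and at most $10^6$ leaves have burned, the number of new leaves
in a step is binomial with mean at least $36$. It is less than eight with
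probability at most $\exp(-29)(36/7)^7<2.5\cdot10^{-8}$. So, except with
probability $4\cdot10^{-4}$, the controller treats no source for $10^4$
steps. It spends more than $120\,\Gamma_M$ without reaching $\mathcal{A}$.
The city ignites with probability at least
$1-\exp(-4)-4\cdot10^{-4}>0.98$.

Now ignore the observations and divide the budget equally among the sources
until they saturate. A source still burns at time $k\leq1386$ with
probability at most $\exp(-k^2/4000)$, and this probability halves at each
later step. Its expected burning time is below $58$ steps. The city
therefore ever ignites with probability less than
$58\cdot4\cdot10^{-4}<0.024$.

\begin{thebibliography}{99}

\bibitem{nowzari2016}
C.~Nowzari, V.~M. Preciado, and G.~J. Pappas, ``Analysis and control of
epidemics: A survey of spreading processes on complex networks,''
\emph{IEEE Control Syst. Mag.}, vol.~36, no.~1, pp. 26--46, 2016.

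\bibitem{vanmieghem2009}
P.~Van~Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,''
\emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~1, pp. 1--14, 2009.

\bibitem{preciado2014}
V.~M. Preciado, M.~Zargham, C.~Enyioha, A.~Jadbabaie, and G.~J. Pappas,
``Optimal resource allocation for network protection against spreading
processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~1, pp.
99--108, 2014.

\bibitem{somers2021}
V.~L.~J. Somers and I.~R. Manchester, ``Sparse resource allocation for
control of spreading processes via convex optimization,'' \emph{IEEE
Control Syst. Lett.}, vol.~5, no.~2, pp. 547--552, 2021.

\bibitem{somers2022}
V.~L.~J. Somers and I.~R. Manchester, ``Multi-stage sparse resource
allocation for control of spreading processes over networks,'' in
\emph{Proc. American Control Conf.}, 2022, pp. 3632--3639.

\bibitem{wang2022}
R.~Wang, A.~Zafar, and I.~R. Manchester, ``Model predictive control of
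spreading processes via sparse resource allocation,'' arXiv:2210.15798,
2022.

\bibitem{watkins2017}
N.~J. Watkins, C.~Nowzari, and G.~J. Pappas, ``Inference, prediction, and
control of networked epidemics,'' arXiv:1703.07409, 2017.

\bibitem{watkins2020}
N.~J. Watkins, C.~Nowzari, and G.~J. Pappas, ``Robust economic model
predictive control of continuous-time epidemic processes,'' \emph{IEEE
Trans. Autom. Control}, vol.~65, no.~3, pp. 1116--1131, 2020.

\bibitem{talaei2026}
M.~Talaei, A.~Olshevsky, L.~F. White, and I.~Ch. Paschalidis, ``Network
epidemic control via model predictive control: Extended version,''
arXiv:2604.13357, 2026.

\bibitem{drakopoulos2017}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis, ``When is a network
epidemic hard to eliminate?'' \emph{Math. Oper. Res.}, vol.~42, no.~1, pp.
1--14, 2017.

\bibitem{thau1966}
F.~E. Thau and H.~S. Witsenhausen, ``A comparison of closed-loop and
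open-loop optimum systems,'' \emph{IEEE Trans. Autom. Control}, vol.~11,
pp. 619--621, 1966.

\bibitem{postoyan2017}
R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'{c}, and J.~Daafouz, ``Stability
analysis of discrete-time infinite-horizon optimal control with discounted
cost,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp. 2736--2749,
2017.

\bibitem{grune2008}
L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of
receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53,
no.~9, pp. 2100--2111, 2008.

\bibitem{rantzer2015}
A.~Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J.
Control}, vol.~24, pp. 72--80, 2015.

\end{thebibliography}

\end{document}
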